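\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ds}{\delta_\star}
\newcommand{\fs}{f^\star}
\newcommand{\xs}{x^\star}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{A Short Convergence Proof for SGD with Quantized Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The QSDP method of Markov, Vladu, Guo and Alistarh rounds the weights to a randomly shifted lattice after every SGD step. Its main theorem says that, for smooth Polyak--\L ojasiewicz losses, the result is nearly as good as the best point of a coarser shifted lattice. We give a self-contained proof of about one page. It applies one identity twice: rounding any point of $\R^n$ to a randomly shifted lattice of spacing $\delta$ has mean squared error $n\delta^2/12$. On the fine lattice this bounds the algorithm's loss from above, and on the coarse lattice it bounds the benchmark from below. The original proof tacitly treats the minimizer as unique, and we show that without some such hypothesis the printed statement is false, even for a quadratic in two variables. Our proof requires only that the minimizers form a set of diameter at most a quarter of the diagonal of a coarse cell, a threshold that is optimal up to a factor of four. It covers the original parameters, and also allows a coarser grid and fewer iterations.
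\end{abstract}

\section{Introduction}

Sharded training of large models spends much of its communication on weights, so it is useful to know when SGD tolerates having its weights quantized at every step. Markov, Vladu, Guo and Alistarh~\cite{MVGA} study this question for rounding to a randomly shifted lattice. Their main result~\cite[Theorem~2]{MVGA} compares the last iterate with the best point of a coarser lattice, averaged over the shift.\footnote{Statement numbers for~\cite{MVGA} refer to the arXiv version.}

Their proof treats rounding as a projection onto a non-convex set, in the manner of iterative hard thresholding. It compares the rounding errors of two nested lattices through an inequality for fractional parts. It then carries the coarse optimum through every step of the descent, charging each rounding error to the current loss and to the loss at that optimum. This takes six lemmas~\cite[Lemmas~4--8 and~10]{MVGA}.

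\paragraph{Contribution.}
We show that the algorithm and the benchmark can be estimated separately. The rounding error is centered noise of fixed variance, so the algorithm is ordinary noisy SGD and descends to a noise floor. The coarse lattice misses the minimizer by a known mean squared distance, so the benchmark lies above that floor. No comparison of nested lattices and no charging argument is needed. The proof uses two classical lemmas, and we prove each in a few lines.

The theorem also needs a correction. As printed, it allows any set of minimizers, and \emph{in that generality it is false} (Proposition~\ref{prop:counter}). The original argument uses quadratic growth around one fixed minimizer, a property that forces the minimizer to be unique. We prove the full conclusion, with the original step size, grid and iteration count, under a hypothesis weaker than uniqueness. For all remaining losses, the same proof gives the conclusion with the benchmark replaced by the larger of the benchmark and the noise floor.

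\section{Related Work}

Rounding to a randomly shifted grid is known in signal processing as subtractive dithering. The uniformity of its error (Lemma~\ref{lem:round}) is classical~\cite{Schuchman,GS}, and Abdi and Fekri~\cite{AF} use it to analyze quantized gradients. Li et al.~\cite{Li} treat stochastically rounded weights as SGD with additive noise, and obtain an accuracy floor for convex losses. The first half of our proof combines their viewpoint with the standard recursion under the Polyak--\L ojasiewicz (PL) condition~\cite{Polyak,KNS}. Xia et al.~\cite{XHM} study stochastic rounding under the PL condition. Later work analyzes other schemes, such as quantized weight differences~\cite{Jia} and random moves on a fixed grid~\cite{Xu}.

That the PL condition implies quadratic growth (Lemma~\ref{lem:growth}) is also known~\cite{KNS}, and~\cite{MVGA} proves it by gradient flow. We use instead the penalization argument behind Ekeland's principle~\cite{Ekeland}. See~\cite[Lemma~2.5]{DIL} for the general error bound and~\cite{LDZ} for its application to PL functions.

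What we add is the separate lower bound on the lattice benchmark, which reduces the theorem to these standard tools, and the counterexample. We know of no earlier simplification or correction of the theorem.

\section{Convergence of SGD with Quantized Weights}

\subsection{Background and Assumptions}\label{sec:background}

\paragraph{Quantization.}
For $\delta>0$ and $r\in[-\delta/2,\delta/2)$, let $\Q_{r,\delta}(v)$ be a nearest point to $v\in\R^n$ in the lattice $\delta\Z^n+r\one$, obtained by rounding each coordinate. We write $\Q_\delta$ for this map when $r$ is uniformly random. All coordinates share the same $r$, and each call draws a fresh, independent one. Norms are Euclidean.

\paragraph{Analytical Assumptions.}
The loss $f:\R^n\to\R$ is differentiable, with minimum value $\fs$ and set of minimizers $S$. As in~\cite{MVGA}, there are $\alpha,\beta>0$ and $\sigma\ge0$ such that, for all $x,v\in\R^n$:
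\begin{enumerate}
\item the stochastic gradient, sampled afresh at each call, satisfies $\E g(x)=\nabla f(x)$ and $\E\|g(x)-\nabla f(x)\|^2\le\sigma^2$;
\item $f(x+v)\le f(x)+\langle\nabla f(x),v\rangle+\frac\beta2\|v\|^2$ ($\beta$-smoothness);
\item $\frac12\|\nabla f(x)\|^2\ge\alpha(f(x)-\fs)$ ($\alpha$-PL).
\end{enumerate}
Put $\kappa=\beta/\alpha$. We may assume that $f$ is not constant, as there is otherwise nothing to prove. Then $\kappa\ge1$, because $v=-\nabla f(x)/\beta$ gives $\fs\le f(x)-(f(x)-\fs)/\kappa$.

\paragraph{Algorithm and Benchmark.}
Given an accuracy $\eps>0$ and a starting point $x_0$, the algorithm is
\begin{equation}\label{eq:iter}
x_{t+1}=\Q_\delta\Big(x_t-\frac\eta\beta\,g(x_t)\Big),
\qquad \eta=\min\Big\{\frac{3\eps\alpha}{10\sigma^2},1\Big\},
\end{equation}
with $\eta=1$ if $\sigma=0$. Given a coarse spacing $\ds>0$, let $\xs_r$ minimize $f$ over $\ds\Z^n+r\one$. The benchmark is\footnote{The function $r\mapsto f(\xs_r)$ is an infimum of countably many continuous functions and lies between $\fs$ and $f(r\one)$, so it is measurable and bounded.}
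\[
B=\E f(\xs_r),\qquad r\sim\mathrm{Unif}[-\ds/2,\ds/2).
\]
In this notation, \cite[Theorem~2]{MVGA} asserts that $\E f(x_T)-B\le\eps$ for
\begin{equation}\label{eq:orig}
\delta=\frac{\eta}{\lceil16\kappa^2\rceil}\,\ds,
\qquad T=\frac{10\kappa}{\eta}\ln\frac{f(x_0)-B}{\eps}.
\end{equation}
We read $T$ as rounded up, and as $0$ when $f(x_0)-B\le\eps$.

\subsection{Main Theoretical Results}

\begin{thm}\label{thm:main}
In the setting of Section~\ref{sec:background}, put $\Delta=\max\{f(x_0)-B,\eps\}$. Let the spacing $\delta>0$ and the integer $T$ satisfy
\begin{equation}\label{eq:params}
\delta\le\frac{\sqrt\eta}{8\kappa}\,\ds,
\qquad T\ge\frac{2\kappa}{\eta}\ln\frac\Delta\eps .
\end{equation}
\begin{enumerate}
\item[(a)] With no condition on $S$,
\[
\E f(x_T)\le\max\{B,\ \fs+q\}+\eps,
\qquad\text{where } q=\frac{\kappa\beta n\delta^2}{24\eta}.
\]
\item[(b)] If $f$ has a unique minimizer, or more generally if $\diam S\le\frac14\sqrt n\,\ds$, then
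\[
\E f(x_T)-B\le\eps .
\]
\end{enumerate}
\end{thm}

\paragraph{Discussion.}
Since $\eta\le1\le\kappa$, the original parameters~\eqref{eq:orig} satisfy~\eqref{eq:params}, so part~(b) gives exactly the conclusion of~\cite[Theorem~2]{MVGA}. It also reduces the required ratio $\ds/\delta$ from order $\kappa^2/\eta$ to order $\kappa/\sqrt\eta$. The next statement shows that the condition on $S$ cannot be dropped, and that its constant $\frac14$ cannot be raised to $1$.

\begin{prop}[Counterexample]\label{prop:counter}
Let $n=2$, $\alpha=\beta=1$, $\ds=64$, $\eps<\frac12$ and $\sigma^2\le\frac3{10}\eps$, so that $\eta=1$ and~\eqref{eq:orig} gives $\delta=4$. The quadratic $f(a,b)=\frac14(a-b-1)^2$, with $g=\nabla f$, satisfies Assumptions 1--3. Yet, from every starting point,
\[
\E f(x_t)-B\ge\tfrac12\qquad\text{for all }t\ge1 .
\]
The same holds for a convex loss with $\diam S=\sqrt n\,\ds$.
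\end{prop}

The step of~\cite{MVGA} that fails on this example is in the proof of its Lemma~10, which uses
\begin{equation}\label{eq:tacit}
\|\xs_r-\xs\|^2\le\frac2\alpha\big(f(\xs_r)-\fs\big)
\end{equation}
with a single $\xs\in S$ for all $r$. The PL condition guarantees this only for a minimizer nearest to $\xs_r$. Our proof of~(b) also works whenever~\eqref{eq:tacit} holds, so it covers every loss to which the original argument applies.

The extension to compressed gradients~\cite[Corollary~3]{MVGA} carries over as well.

\begin{cor}[Gradient Quantization]\label{cor:grad}
Replace $g(x_t)$ in~\eqref{eq:iter} by a quantized version which, given the past and $g(x_t)$, has mean $g(x_t)$ and variance at most $\sigma_\nabla^2$. Then Theorem~\ref{thm:main} holds with $\sigma^2+\sigma_\nabla^2$ in place of $\sigma^2$.
\end{cor}

\subsection{Analysis Overview}

The proof rests on the fact that the mean and variance of the rounding error do not depend on the point being rounded.

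\begin{lem}\label{lem:round}
For all $v\in\R^n$ and $\delta>0$, we have $\E\,\Q_\delta(v)=v$ and $\E\|\Q_\delta(v)-v\|^2=n\delta^2/12$.
\end{lem}

Apply this first to the iterates. Each step removes a fraction $\eta/\kappa$ of the excess loss, while rounding adds at most $\beta n\delta^2/24$ in expectation. The two effects balance at excess loss $q$, which gives part~(a).

Now apply it to the minimizer, with spacing $\ds$. The mean squared distance from the minimizer to the coarse lattice is $n\ds^2/12$. If the minimizer is unique, quadratic growth turns this into
\[
B-\fs\ \ge\ \frac{\alpha n\ds^2}{24}\ \ge\ q,
\]
which gives part~(b). Appendix~\ref{app:proofs} contains the complete proofs.

Lemma~\ref{lem:round} also removes two smaller difficulties in~\cite{MVGA}. Lemma~4 there needs $\ds/\delta$ to be an integer, which~\eqref{eq:orig} does not ensure. Lemma~5 there states the variance of rounding without adding the shift back: the formula vanishes at $v=0$, where the error of $\Q_\delta$ is $r\one$. We use neither lemma.

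\section{Conclusion}

SGD with randomly shifted rounding matches the coarse-lattice benchmark because the random shift keeps that benchmark above the algorithm's noise floor. One variance identity estimates both quantities. When the minimizers extend far enough along the direction of the shift, every shifted lattice can pass close to them, and the guarantee can fail.

\appendix

\section{Convergence Proofs}\label{app:proofs}

\subsection{Rounding and Quadratic Growth}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
The $i$th coordinate of $\Q_{r,\delta}(v)-v$ lies in $[-\delta/2,\delta/2]$ and is congruent to $r-v_i$ modulo $\delta$. Since $r$ is uniform modulo $\delta$, this coordinate is uniform on that interval. It therefore has mean $0$ and second moment $\delta^2/12$. Sum over $i$.
\end{proof}

\begin{lem}\label{lem:growth}
Let $\phi=\sqrt{2(f-\fs)/\alpha}$. Then $\dist(y,S)\le\phi(y)$ for all $y\in\R^n$.
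\end{lem}

\begin{proof}
Outside $S$, the PL condition gives $\|\nabla\phi\|=\|\nabla f\|/(\alpha\phi)\ge1$. Fix $0<c<1$. The function $\psi(z)=\phi(z)+c\|z-y\|$ is continuous and coercive, so it has a minimizer $z$. If $z\notin S$, a small step of length $\tau$ along $-\nabla\phi(z)$ lowers $\psi$ by at least $(1-c)\tau-o(\tau)>0$, which is impossible. Hence $z\in S$, and $c\dist(y,S)\le\psi(z)\le\psi(y)=\phi(y)$. Let $c\to1$.
\end{proof}

\subsection{SGD with Weight Quantization}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Condition on the history up to $x_t$. By Lemma~\ref{lem:round}, the rounding error has mean zero and second moment $n\delta^2/12$, whatever the value of $g(x_t)$. The step $v=x_{t+1}-x_t$ therefore satisfies
\[
\E v=-\frac\eta\beta\nabla f(x_t),
\qquad
\E\|v\|^2\le\frac{\eta^2}{\beta^2}\big(\|\nabla f(x_t)\|^2+\sigma^2\big)+\frac{n\delta^2}{12}.
\]
Put $\rho=\eta/\kappa\in(0,1]$. We use smoothness and $\eta\le1$, and then the PL condition and $\eta\sigma^2\le\alpha\eps$:
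\begin{align*}
\E f(x_{t+1})
&\le f(x_t)-\frac{\eta}{2\beta}\|\nabla f(x_t)\|^2+\frac{\eta^2\sigma^2}{2\beta}+\frac{\beta n\delta^2}{24}\\
&\le(1-\rho)f(x_t)+\rho\Big(\fs+\frac\eps2+q\Big).
\end{align*}
Bound $\fs+q$ by $M=\max\{B,\fs+q\}$, take full expectations, and iterate. We have $f(x_0)-M\le\Delta$, and~\eqref{eq:params} gives $(1-\rho)^T\le e^{-\rho T}\le s^2$ for $s=\eps/\Delta$. Hence
\[
\E f(x_T)-M-\frac\eps2
\le(1-\rho)^T\Big(\Delta-\frac\eps2\Big)
\le\frac\eps2\,(2s-s^2)\le\frac\eps2 .
\]

(b) It suffices to show that $B\ge\fs+q$. Fix $\xs\in S$, and put $D=\diam S$ and $R=\ds\sqrt{n/12}$. The hypothesis gives $D\le\frac{\sqrt3}2R\le\frac78R$. Since rounding selects a nearest lattice point, Lemma~\ref{lem:growth} shows that for every $r$,
\begin{equation}\label{eq:bench}
\|\Q_{r,\ds}(\xs)-\xs\|\le\|\xs_r-\xs\|\le D+\phi(\xs_r).
\end{equation}
Take $L^2$ norms over $r$. By Lemma~\ref{lem:round} and the triangle inequality, $R\le D+\sqrt{2(B-\fs)/\alpha}$. Together with~\eqref{eq:params}, this yields
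\[
B-\fs\ge\frac\alpha2\Big(\frac R8\Big)^2
=\frac{\alpha n}{24}\Big(\frac{\ds}8\Big)^2
\ge\frac{\alpha n}{24}\cdot\frac{\kappa^2\delta^2}{\eta}=q .\qedhere
\]
\end{proof}

If~\eqref{eq:tacit} is assumed instead of the bound on $\diam S$, then~\eqref{eq:bench} holds with $D=0$, and the rest of the proof is unchanged.

\subsection{Quantized Gradients}

\begin{proof}[Proof of Corollary~\ref{cor:grad}]
The gradient quantization error has mean zero given $g(x_t)$, so it is uncorrelated with $g(x_t)-\nabla f(x_t)$. The quantized gradient therefore satisfies Assumption~1 with variance bound $\sigma^2+\sigma_\nabla^2$.
\end{proof}

\subsection{The Counterexample}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $S$ be either the line $\{(u+\frac12,u-\frac12):u\in\R\}$ or its segment $|u|\le\ds/2$, and let $f=\frac12\dist(\cdot,S)^2$. The line gives the stated quadratic. The segment gives a convex loss with $\diam S=\sqrt2\,\ds$.

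Let $P$ be the projection onto the closed convex set $S$. Then $\nabla f(x)=x-P(x)$, so $\frac12\|\nabla f\|^2=f$, which is the $1$-PL condition. Expanding $f(x+v)\le\frac12\|x+v-P(x)\|^2$ gives $1$-smoothness.

Write $d(a,b)=a-b$. Since $S$ lies in the line $d=1$, we have $f\ge\frac14(d-1)^2$. On $\ds\Z^2+r\one$ the value of $d$ is a multiple of $\ds$, so $f\ge\frac14$ there, with equality at $r\one$. Thus $B=\frac14$.

The gradient step takes $x_t$ to $P(x_t)$, where $d=1$. After rounding, $Y=d(x_{t+1})$ is a multiple of $\delta=4$, so $Y^2\ge4Y$. By Lemma~\ref{lem:round}, $\E Y=1$. Therefore
\[
\E f(x_{t+1})\ge\tfrac14\,\E(Y-1)^2=\tfrac14\big(\E Y^2-1\big)\ge\tfrac34=B+\tfrac12 .\qedhere
\]
\end{proof}

For $x_0=(3,0)$ we have $f(x_0)-B=\frac34>\eps$, so the count $T$ in~\eqref{eq:orig} is positive and the printed conclusion fails. The same proof applies to $\delta=4$ and any $\ds\ge4$, so enlarging the constants in~\eqref{eq:orig} cannot restore the unrestricted statement.

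\end{document}
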